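\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf A dimension threshold at $n\log^2n$ for estimating $\mu^T\Sigma^{-1}\mu$ under bounded variances and no sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\theta=\mu^T\Sigma^{-1}\mu$ from $n$ sub-Gaussian observations in $\R^p$, over the parameter space of Fan, Weng and Zhou. There $\theta\le\tau$, the eigenvalues of $\Sigma$ are bounded below, and only its diagonal is bounded above. Their results leave the dense regime open for $n\lesssim p\lesssim n^2$. For fixed $\tau$ and no sparsity, we show that uniformly consistent estimation is possible if and only if $p=o(n\log^2n)$. If $p/n\to\infty$, the minimax risk lies asymptotically between $\tau/(1+\cosh(1.027\Lambda))$ and $\tau/(1+\cosh((1-o(1))\Lambda))$, where $\Lambda$ is an explicit multiple of $\sqrt{n/p}\,\log n$. The risk stays of order $\tau$ if $\Sigma^{-1}\mu$ is $s$-sparse with $s\gtrsim n\log^2n$. The upper bound is attained by an explicit U-statistic of high order, for which we make no claim of computational efficiency. Without sparsity, a signal of constant size remains detectable up to the larger threshold $p\asymp n^{3/2}$.
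\end{abstract}

\section{Introduction}

For a random vector with mean $\mu$ and covariance matrix $\Sigma$, the number $\theta=\mu^T\Sigma^{-1}\mu$ measures how well the best linear rule performs. It is the squared Sharpe ratio of the optimal portfolio, and it determines the Bayes error in Gaussian discriminant analysis. When the data are Gaussian and the dimension $p$ is a fraction of the sample size $n$, the bias of the plug-in estimator can be removed explicitly \citep{ek10}. When $p>n$ the sample covariance matrix is singular, and it is no longer clear that $\theta$ can be estimated at all.

\citet{fwz19} developed a minimax theory for this problem. Their parameter space requires that $\Sigma^{-1}\mu$ has at most $s$ nonzero entries, that $\theta\le\tau$, that the eigenvalues of $\Sigma$ are bounded below, and that its diagonal entries are bounded above. For constant $\tau$, a de-biased Lasso has risk $O(n^{-1/2}+s\log p/n)$, which is optimal when $s$ is polynomially smaller than $\sqrt p$. For $s\gtrsim\sqrt p$ they prove the lower bound $n^{-1/2}+(1\wedge\sqrt p/n)$. They match it when $p\gtrsim n^2$, and when $p$ is sufficiently far below $n$. Their Remark 8 leaves open the range $n\lesssim p\lesssim n^2$.

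Most of what is known in this range assumes a bounded condition number. In linear regression with unknown design covariance, \citet{vg18} showed that the explained variance cannot be estimated consistently when $p\ge n^{1+\epsilon}$. \citet{kv18} used polynomial approximation to reach any fixed accuracy with $n=p^{1-c}$ observations, where $c>0$ depends on the accuracy. Together these results place the threshold at $p=n^{1+o(1)}$. For $p\asymp n$, \citet{clm24} estimate regression functionals consistently by higher-order U-statistics, and \citet{hlp26} estimate $\theta$ consistently for data with independent components or a log-concave density. The sharpest result is that of \citet{lu26}. For $p\asymp n$, independent components and a spectrum in a fixed interval, he finds the exact minimax exponent for a linear functional of the regression vector, as a harmonic measure in a slit disc. At the other extreme, related problems require $n\gtrsim p$ when $\Sigma$ is unrestricted \citep{el15,kv18}.

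The space of \citet{fwz19} lies between these two cases, since a bounded diagonal allows eigenvalues of every order up to $p$. We show that it has a threshold of its own. For sub-Gaussian data, constant $\tau$ and $s\asymp p$, consistent estimation is possible exactly when $p=o(n\log^2n)$. At this threshold the earlier lower bound is of order $n^{-1/2}\log n$, whereas the true risk is of order one. For $s=p\gg n$ we also describe the transition. The risk follows the curve $\tau/(1+\cosh\Lambda)$, where $\Lambda\asymp\sqrt{n/p}\,\log n$ is determined to within $2.7$ percent. The upper bound holds uniformly over all admissible spectra and does not need independent components. We know of no earlier result that gives consistency over this space for $s=p>n$, or inconsistency for $p=n^{1+o(1)}$.

Section \ref{sec:prelim} gives the setup and two examples. Section \ref{sec:main} presents the estimator and the main results. All proofs are in Section \ref{sec:proofs}.

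\medskip\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $(n)_k=n(n-1)\cdots(n-k+1)$. Limits are taken as $n\to\infty$, and $p,s,\tau$ may depend on $n$. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors, $a_n\ll b_n$ means $a_n/b_n\to0$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

\section{Preliminaries and examples}\label{sec:prelim}

We observe independent copies $x_1,\dots,x_n$ of $x=\mu+\Sigma^{1/2}y\in\R^p$, where $\E y=0$, $\E yy^T=I$ and
\begin{equation}\label{subg}
\mathbb P(|u^Ty|\ge t)\le2\exp(-t^2/\nu^2)\qquad\text{for all }t\ge0,\ \|u\|=1 .
\end{equation}
We fix $\nu^2\ge2$. The Gaussian law satisfies \eqref{subg} with $\nu^2=2$. For constants $0<c_L<c_U$ and $s\le p$, let $\cP(s,\tau)$ be the set of all such laws for which
\[
\|\Sigma^{-1}\mu\|_0\le s,\qquad\theta\le\tau,\qquad\lambda_{\min}(\Sigma)\ge c_L,\qquad\max_j\Sigma_{jj}\le c_U .
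\]
Here $\|\cdot\|_0$ counts nonzero entries. These constraints define the space $\mathcal H(s,\tau)$ of \citet{fwz19}. The minimax risk is
\[
\cR(s,\tau)=\inf_{\hat\theta}\sup_{\cP(s,\tau)}\E|\hat\theta-\theta| .
\]
Our results are expressed through
\[
\kappa=\frac{\nu^2}2,\qquad D=\frac{c_U}{c_L}-1,\qquad\Lambda_s=\sqrt{\frac n{\kappa Ds}}\;\log n,\qquad\beta=\frac{108^{1/4}}\pi=1.0261\ldots
\]
Dividing the data by $\sqrt{c_L}$ does not change $\theta$. We therefore take $c_L=1$ and $c_U=1+D$ from now on. In particular,
\begin{equation}\label{trace}
\Sigma\succeq I,\qquad\tr(\Sigma-I)\le Dp .
\end{equation}

\subsection{Portfolios driven by factors}

Suppose that asset returns have covariance $\Sigma=I+(Dp/k)Q$, where $Q$ is a projection of rank $k$ with constant diagonal. Every asset has variance $1+D$, whatever the number $k$ of factors. The condition number is bounded only if $k\asymp p$, so factor models are a natural reason to bound the diagonal and not the spectrum. A few strong factors can be learned, and $k\asymp p$ factors resemble idiosyncratic noise. Our lower bound comes from the intermediate case $k\approx3n/\kappa$.

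\subsection{The Bayes error in discriminant analysis}

Consider two equally likely classes $N(\mu,\Sigma)$ and $N(-\mu,\Sigma)$. Multiplying each observation by its label gives a sample from $N(\mu,\Sigma)$. The Bayes error is $\mathbb P(N(0,1)>\sqrt\theta)$, a continuous and strictly monotone function of $\theta\in[0,\tau]$. For fixed $\tau$, the threshold for estimating $\theta$ consistently is therefore also the threshold for estimating the Bayes error.

\section{Minimax estimation of the functional}\label{sec:main}

\subsection{Upper and lower bounds in the dense regime}\label{sec:bounds}

The moment $\mu^T\Sigma^j\mu$ has the unbiased estimator
\[
U_j=\frac1{(n)_{2j+2}}\sum x_{i_0}^T\Big[\prod_{l=1}^j\frac{(x_{i_{2l-1}}-x_{i_{2l}})(x_{i_{2l-1}}-x_{i_{2l}})^T}2\Big]x_{i_{2j+1}},
\]
where the sum is over distinct indices $i_0,\dots,i_{2j+1}$. If $g$ is an entire function with $g(0)=1$, we can combine the $U_j$ to estimate $\mu^T\Sigma^{-1}(I-g(\Sigma))\mu$. This differs from $\theta$ by at most $\theta\sup_{\lambda\ge1}|g(\lambda)|$.

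The following informal argument explains our choice of $g$. The stochastic error will be about $n^{-1/2}$ times the maximum of $|g|$ on a contour that surrounds the spectrum and satisfies
\begin{equation}\label{stable}
\kappa\,\|\Sigma(\Sigma-\omega I)^{-1}\|_F^2<n .
\end{equation}
Write an eigenvalue as $1+t^2$, and write $\omega=1+\zeta^2$. The inequality $|t^2-\zeta^2|\ge2t\,|\im\zeta|$ bounds the Frobenius norm in \eqref{stable} in terms of a trace. By \eqref{trace}, condition \eqref{stable} holds for every admissible $\Sigma$ once $|\im\zeta|$ slightly exceeds $\frac12\sqrt{\kappa Dp/n}$. We thus want a function of $\zeta$ that is at most $\sqrt n$ on this strip, equals one at $\zeta=i$, and is small on the real line. A cosine of frequency close to $\Lambda_p$ is the natural choice. It must be damped slightly, because otherwise very large eigenvalues inflate the variance.

Fix $\epsilon\in(0,1)$, and set $K=(1-\epsilon)\Lambda_p$, $\gamma=n/(p\log^2n)$ and $J=\lfloor n/\log n\rfloor$. Define coefficients $c_j$ by
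\[
g(\lambda)=\frac{\cos(K\sqrt{\lambda-1})}{\cosh K}\,e^{-\gamma\lambda},\qquad\frac{1-g(\lambda)}\lambda=\sum_{j\ge0}c_j\lambda^j .
\]
Our estimator is
\begin{equation}\label{estimator}
\hat\theta=\frac{\tilde\theta\cosh K+\tau}{\cosh K+1},\qquad\text{where }\tilde\theta=\sum_{j=0}^Jc_jU_j .
\end{equation}

\begin{thm}\label{thm:upper}
Suppose that $p/n\to\infty$, and fix $\epsilon\in(0,1)$. For all large $n$ and all $\tau>0$, the estimator \eqref{estimator} satisfies
\[
\sup_{\cP(p,\tau)}\E|\hat\theta-\theta|\le\frac\tau{1+\cosh((1-\epsilon)\Lambda_p)}+(1+\tau)\,n^{-\epsilon/5}.
\]
The bound remains valid if $p$ is only an upper bound for the dimension.
\end{thm}

The next theorem shows that no estimator can improve the argument of the hyperbolic cosine by more than the factor $\beta$.

\begin{thm}\label{thm:lower}
Suppose that $s\le p$ and $s/n\to\infty$, and fix $\epsilon>0$. Uniformly in $\tau>0$,
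\[
\cR(s,\tau)\ge\frac{(1-o(1))\,\tau}{1+\cosh((\beta+\epsilon)\Lambda_s)} .
\]
This holds even if $\mu$ is known. When $\nu^2=2$, it holds for the Gaussian laws in $\cP(s,\tau)$ alone.
\end{thm}

We collect the consequences in a corollary.

\begin{cor}\label{cor}
Assume $\tau\gtrsim1$ in parts (a)--(c).
\begin{itemize}
\item[(a)] If $s\asymp p$, then $\cR(s,\tau)=o(\tau)$ if and only if $p=o(n\log^2n)$.
\item[(b)] If $n\ll p\ll n\log^2n$, then
\[
\tau e^{-(\beta+o(1))\Lambda_p}\le\cR(p,\tau)\le\tau e^{-(1-o(1))\Lambda_p}.
\]
\item[(c)] If $\Lambda_p\to\ell\in[0,\infty)$, then every limit point of $\cR(p,\tau)/\tau$ lies in the interval
\[
\Big[\frac1{1+\cosh(\beta\ell)},\ \frac1{1+\cosh\ell}\Big],
\]
whose length is less than $0.01$.
\item[(d)] For every $\tau>0$, if $n\log^2n\lesssim s\le p$, then $\cR(s,\tau)\asymp\tau$. If moreover $s\gg n\log^2n$, then $\cR(s,\tau)\sim\tau/2$.
\end{itemize}
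All four statements also hold for the Gaussian subclass, with $\kappa=1$.
\end{cor}

We make a few remarks on these results.

\medskip\noindent{\bf Remark 1.} Corollary 3 of \citet{fwz19} shows that the trivial estimator is rate-optimal when $s\gtrsim\sqrt p$ and $p\gtrsim n^2$. For $s\asymp p$ and $\tau\gtrsim1$, the condition $p\gtrsim n^2$ can be relaxed to $p\gtrsim n\log^2n$, and no further. For constant $\tau$ and $s\gg n$, Theorem \ref{thm:lower} gives $\cR(s,\tau)\ge n^{-o(1)}$. Their lower bound $\sqrt p/n$ is then too small by a power of $n$ whenever $p\le n^{2-c}$.

\medskip\noindent{\bf Remark 2.} The threshold is caused by unbounded eigenvalues. If $\lambda_{\max}(\Sigma)$ is also bounded and $\tau$ is fixed, then $\theta$ can be estimated consistently whenever $p\le n^{1+o(1)}$, as one would expect from \citet{kv18}. We verify this at the end of Section \ref{sec:pfupper}. In the other direction, a condition number of order $\log^2n$ already suffices for our construction to rule out consistency.

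\medskip\noindent{\bf Remark 3.} Several ingredients come from earlier work. \citet{kv18} approximate $1/\lambda$ by a polynomial and estimate each term by a sum over paths. Their error bound carries a factor $k^{O(k)}$ at degree $k$. Higher-order U-statistic expansions appear in \citet{rltv08}, \citet{lmnr17}, \citet{zlz21} and \citet{ck26}; for inverse covariance matrices they were analysed there with $p=o(n)$. Our Lemma \ref{lem:chain} avoids the factor $k^{O(k)}$ and keeps the constant $\kappa$, which we need for the threshold and the profile. \citet{lu26} balances a filter on the spectrum against its size on a contour, and his optimal filter is a hyperbolic cosine in a conformal variable. The square root of the condition number governs the rates in his paper and in \citet{kv18}. What is new here is that a bound on the trace alone yields one contour for all spectra, and that a single spectrum comes within the factor $\beta$ of exhausting it. Lower bounds based on spectral distributions with matching moments, assembled from many weak components, go back to \citet{vg18} and \citet{kv18}.

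\medskip\noindent{\bf Remark 4.} Three questions remain open. We do not know the exact constant between $1$ and $\beta$. We do not know whether the bound of Theorem \ref{thm:upper} can be attained in polynomial time. Finally, we do not determine the rate when $\sqrt p\lesssim s\ll p\wedge n\log^2n$. For constant $\tau$ and $p\gtrsim n\log^2n$, the largest sparsity that permits consistency lies between $n/\log p$, by \citet{fwz19}, and $n\log^2n$.

\subsection{Detection of the signal}

In Proposition 1 of \citet{fwz19}, estimation fails because a signal cannot be distinguished from zero. Over $\cP(p,\tau)$, estimation fails long before detection does.

\begin{prop}\label{prop:test}
Suppose that $p/n\to\infty$. Consider testing $\mu=0$ against $\theta\ge r_n$ within $\cP(p,\infty)$. The minimax sum of the two error probabilities tends to $0$ if $r_n\gg p/n^{3/2}$, and to $1$ if $r_n\ll p/n^{3/2}$.
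\end{prop}

Thus for $n\log^2n\ll p\ll n^{3/2}$ a signal of constant size is reliably detected, although no estimator of its size has an asymptotically smaller maximum risk than the constant $\tau/2$.

\section{Proof of the main results}\label{sec:proofs}

Section \ref{sec:lemmas} contains four lemmas. Sections \ref{sec:pfupper} and \ref{sec:pflower} prove Theorems \ref{thm:upper} and \ref{thm:lower}. Section \ref{sec:pfcor} proves Corollary \ref{cor} and Proposition \ref{prop:test}. Section \ref{sec:ref} states the published results that we use. Throughout, $n$ is large. The positive constants $c,C$ depend only on $\nu$, $D$ and parameters declared fixed.

\subsection{Technical lemmas}\label{sec:lemmas}

The first two lemmas serve the upper bound. Put $z=(1,y^T)^T\in\R^{p+1}$, and let $z_1,\dots,z_n$ be independent copies. Then $\E zz^T=I$ and $\|v^Tz\|_{L^4}\le C\|v\|$ for all $v$.

\begin{lem}\label{lem:quad}
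Fix $\eta>0$. For every positive semidefinite matrix $A$,
\[
\|z^TAz\|_{L^2}\le(1+\eta)\sqrt\kappa\,\tr A+C\|A\| .
\]
\end{lem}

\begin{proof}
Integrating \eqref{subg} gives $\E e^{v^Ty}\le1+2\sqrt\pi\,\nu\|v\|e^{\kappa\|v\|^2/2}$. Hence $\E e^{v^Tz}\le Ce^{(1+\eta)\kappa\|v\|^2/2}$ for all $v\in\R^{p+1}$. Following \citet{hkz12}, we average this over $v\sim N(0,2uA)$, where $u=c/\|A\|$ and $c$ is small. With $Q=z^TAz$ and $T=(1+\eta)^2\kappa\tr A$, we obtain
\[
\E e^{uQ}\le C\det\big(I-2u(1+\eta)\kappa A\big)^{-1/2}\le Ce^{uT}.
\]
Therefore $\|(Q-T)_+\|_{L^2}\le C\|A\|$. Since $Q^2\le TQ+Q(Q-T)_+$ and $\E Q=\tr A$, we have $\|Q\|_{L^2}^2\le T\tr A+C\|A\|\,\|Q\|_{L^2}$. Solving this inequality proves the lemma.
\end{proof}

\begin{lem}\label{lem:chain}
Let $B$ be a complex diagonal matrix with $\|B\|\le b$, where $b\ge1$, and let $m\in\R^{p+1}$. With $E_i=z_iz_i^T-I$, define
\[
V_k=\frac1{(n)_k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}m^TBE_{i_1}BE_{i_2}\cdots BE_{i_k}Bm .
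\]
\begin{itemize}
\item[(i)] There is a constant $C_0=C_0(\nu)$ such that, for $1\le k\le n$,
\[
\E|V_k|^2\le b^2\|m\|^4\,k!\,(C_0\|B\|_F^2)^k/(n)_k .
\]
\item[(ii)] Fix $r<1$. If $\kappa\|B\|_F^2\le rn$ and $b,k\le\log^3n$, then $\E|V_k|^2\le Ck^9b^4\|m\|^4/n$.
\end{itemize}
\end{lem}

\begin{proof}
Denote the summand by $\psi(i_1,\dots,i_k)$. The $E_i$ are independent and centered, so
\begin{equation}\label{perm}
\E|V_k|^2=\frac1{(n)_k}\sum_\varpi W_\varpi,\qquad W_\varpi=\E\big[\psi(1,\dots,k)\,\overline{\psi(\varpi_1,\dots,\varpi_k)}\big],
\end{equation}
where $\varpi$ runs over the permutations of $\{1,\dots,k\}$. Write $B=G^{1/2}\Psi G^{1/2}$, with $G=|B|$ and $\Psi$ diagonal and unitary. Put $w=G^{1/2}z$, and consider the real tensors of order four
\[
S=\E\,w^{\otimes4},\qquad T=\E\big[(ww^T-G)\otimes(ww^T-G)\big]=S-G\otimes G .
\]

The number $W_\varpi$ is a contraction of $k$ copies of $T$, placed at vertices $1,\dots,k$. The first two indices of each copy are joined along the red path $1,2,\dots,k$. The last two are joined along the blue path $\varpi_1,\dots,\varpi_k$. Each edge carries $\Psi$ or $\bar\Psi$, and each of the four path ends carries a vector of norm at most $\sqrt b\,\|m\|$. Call a vertex \emph{terminal} if it is an end of a path, and absorb the end vectors into the terminal vertices.

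Given any ordering of the vertices, regard each tensor as a linear map from its edges to earlier vertices to its edges to later vertices. Then $W_\varpi$ is a composition of these maps, tensored with identities, and of unitary maps. So $|W_\varpi|$ is at most the product of their operator norms. This way of bounding sums over graphs is in the spirit of \citet{ms12}.

Part (i). Let $z',w'$ be independent copies of $z,w$. We have
\begin{equation}\label{frob}
\|S\|_F^2=\E(w^Tw')^4=\E(z^TGz')^4\le C\,\E\|Gz\|^4\le C\|B\|_F^4 .
\end{equation}
Hence $\|T\|_F\le C_0\|B\|_F^2$. Bounding every operator norm by the Frobenius norm gives (i).

Part (ii). The case $k=1$ follows from the fourth moment bound, so let $k\ge2$. Put $q=C\sqrt b\,n^{-1/4}$ with $C$ large. We need three estimates.

First, as a map from any two of its indices to the other two, $T$ has norm at most $n$. The corresponding norm of $S$ is the supremum of $\E(w^THw)^2$ over symmetric $H$ with $\|H\|_F=1$. The matrix $A=G^{1/2}|H|G^{1/2}$ satisfies $|w^THw|\le z^TAz$, $\tr A\le\|B\|_F$ and $\|A\|\le b$. By Lemma \ref{lem:quad} with $\eta$ small, the norm of $S$ is at most $(1+r)n/2$. In one of the three pairings of indices, $T$ is the covariance matrix of $w\otimes w$, which is dominated by $S$. In the other two, $G\otimes G$ has norm at most $b^2=o(n)$.

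Second, as a map from one index to the other three, $T$ has norm at most $qn$. Indeed, for a real unit vector $u$, H\"older's inequality and \eqref{frob} give
\[
\|S(u,\cdot,\cdot,\cdot)\|_F^2=\E\big[(u^Tw)(u^Tw')(w^Tw')^3\big]\le\|u^Tw\|_{L^4}^2\,\|w^Tw'\|_{L^4}^3\le Cb\,n^{3/2},
\]
and $G\otimes G$ adds at most $b\sqrt n$ to the norm.

Third, after two indices are contracted with unit vectors $u,v$, the tensor $T$ has Frobenius norm at most $q^2n$. This follows from $\E|(u^Tw)(v^Tw)(w^THw)|\le Cb\sqrt n$ for $\|H\|_F=1$, and again $G\otimes G$ adds at most $b\sqrt n$.

By the last two estimates, each path end gains a factor $q$, in every ordering. We now choose an ordering that gains more. Call a red edge \emph{broken} if its endpoints are not adjacent on the blue path, and let $j$ be the number of broken edges. At most $8$ red edges touch a terminal vertex. We can therefore select at least $(j-8)_+/2$ disjoint broken edges $\{v,v+1\}$ between non-terminal vertices.

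In the natural order, a non-terminal vertex has one, two or three edges to earlier vertices. If both vertices of a selected pair have exactly two, we exchange them in the order. This reverses the single edge between them and no other edge, so they now have three and one. In the resulting order every non-terminal vertex has norm at most $n$, and every selected pair contains a vertex of norm at most $qn$. Hence
\[
|W_\varpi|\le b^2\|m\|^4\,n^k\,q^{4+(j-8)_+/2}.
\]
A permutation is determined by its broken edges and by the order and orientation of the $j+1$ unbroken blocks. The number of permutations with $j$ broken edges is thus at most $\binom{k-1}j(j+1)!\,2^{j+1}\le(2k)^{j+1}$. Since $k\sqrt q\to0$ and $(n)_k\sim n^k$, equation \eqref{perm} yields
\[
\E|V_k|^2\le Cb^2\|m\|^4q^4\sum_{j\ge0}(2k)^{j+1}q^{(j-8)_+/2}\le Ck^9b^4\|m\|^4/n .\qedhere
\]
\end{proof}

The next two lemmas serve the lower bound. In both we fix $\epsilon\in(0,1/10)$ and put $\rho=\sqrt{3(1-\epsilon)}$. The first constructs a distribution of eigenvalues whose even and odd atoms give nearly the same integral to analytic functions, but not to $1/\lambda$. Its change of variables is familiar from sinc quadrature \citep{st93}.

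\begin{lem}\label{lem:comb}
Let $L\to\infty$. There are a probability distribution $(w_j)$ on a finite set of integers and numbers $\lambda_j\in[1,(1+\rho)L)$ with the following properties, where $\delta_j=\lambda_j/L-1$.
\begin{itemize}
\item[(i)] With $\Delta=Cn^{-1/2-\epsilon}\log n$, every $F$ analytic in a neighborhood of the disc $|\delta|\le\rho$ satisfies
\begin{equation}\label{dual}
\Big|\sum_j(-1)^jw_jF(\delta_j)\Big|\le\Delta\max_{|\delta|\le\rho}|F(\delta)| .
\end{equation}
\item[(ii)] The sums $S_\pm=\sum_j(\pm1)^jw_j/\lambda_j$ satisfy
\[
\frac{S_-}{S_+}\ge\frac{1-o(1)}{\cosh\ell_n},\qquad\text{where }\ell_n\sim\frac{2+4\epsilon}{\pi-4\epsilon}\cdot\frac{\log n}{\sqrt{L(\rho-1/\rho)}} .
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $b=(1-1/L)/\rho<1$. On the strip $|\im\xi|\le\pi/4$ we have $|\tanh\xi|\le1$. Define there
\[
\delta(\xi)=\rho\,\frac{\tanh^2\xi-b}{1-b\tanh^2\xi},\qquad\lambda(\xi)=L(1+\delta(\xi))=\frac{1+L(\rho-b)\tanh^2\xi}{1-b\tanh^2\xi}.
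\]
Both functions are analytic, and $|\delta(\xi)|\le\rho$. For real $\xi$ we have $1\le\lambda(\xi)<(1+\rho)L$. The function $\lambda$ vanishes at $\pm i\eta$, where $\tan^2\eta=1/(L(\rho-b))$ and $\eta\to0$. Hence $\chi(\xi)=\lambda(\xi)/(1+\xi^2/\eta^2)$ is analytic on the strip, with $\chi(0)=1$. On the real line $0<\chi\le1/(1-b)$, because $|\tanh\xi|\le|\xi|$ and $\tan\eta\ge\eta$. On the boundary of the strip $|\chi|\le CL\eta^2\le C$.

Put
\[
M=\frac{2+4\epsilon}{\pi-4\epsilon}\log n,\qquad\xi_j=\frac{j\pi}M,\qquad\varphi(\xi)=e^{-\epsilon M\xi^2},\qquad\ell_n=M\eta .
\]
For the integers $j$ with $|\xi_j|\le\epsilon^{-1/2}$, let $\lambda_j=\lambda(\xi_j)$ and $w_j=\varphi(\xi_j)\chi(\xi_j)/Z$, where $Z$ is the normalizing constant. The term $j=0$ shows that $Z\ge1$. The sum of $\varphi(\xi_j)$ over the omitted integers is at most $CMe^{-M}=O(\Delta)$, so we may sum over all integers below.

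Let $f$ be bounded and analytic on the strip. We integrate $M\varphi(\xi)f(\xi)/\sin(M\xi)$ along its boundary. There $|\sin(M\xi)|\ge\sinh(\pi M/4)$ and $|\varphi(\xi)|\le e^{\epsilon M(1-(\re\xi)^2)}$. The residue theorem gives
\[
\Big|\sum_{j\in\mathbb Z}(-1)^j\varphi(\xi_j)f(\xi_j)\Big|\le CMe^{-(\pi/4-\epsilon)M}\sup_{|\im\xi|=\pi/4}|f(\xi)| .
\]
Since $e^{-(\pi/4-\epsilon)M}=n^{-1/2-\epsilon}$, the choice $f(\xi)=\chi(\xi)F(\delta(\xi))$ proves (i).

For (ii), we repeat the computation with $f(\xi)=1/(1+\xi^2/\eta^2)$. The poles at $\pm i\eta$ contribute two further residues, and we obtain
\[
ZS_-=\varphi(i\eta)\,\frac{\ell_n}{\sinh\ell_n}+O(\Delta)\ge(1-o(1))\frac{\ell_n}{\sinh\ell_n}.
\]
The inequality uses $\varphi(i\eta)\ge1$ and $\ell_n=o(\log n)$. On the other hand,
\[
ZS_+\le\sum_{j\in\mathbb Z}\frac1{1+(j\pi/\ell_n)^2}=\ell_n\coth\ell_n .
\]
Dividing the two bounds proves (ii).
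\end{proof}

Given $a>0$, an integer $N$ and $e\in\{0,1\}$, define a law $Q_e$ on $\R^{1+N}$ as follows. Draw $j$ with probability $w_j$. Given $j$, the first coordinate is $N(a,1)$ if $j\equiv e\pmod2$, and $N(0,1)$ otherwise. Independently, the remaining coordinates are $N(0,(1+\delta_j)I_N)$.

The last lemma shows that one such column is well hidden among $3N$ Gaussian columns. The spikes $\delta_j$ come close to the spectral threshold $\sqrt3$ \citep{bbp05,omh13}, and the plain second moment of the likelihood ratio is infinite. We therefore truncate, as in \citet{pwbm18}.

\begin{lem}\label{lem:one}
Let $N\to\infty$ and $a^4\le N$. Let $Y$ be a $(1+N)\times(1+3N)$ matrix with independent columns, the first with law $Q_e$ and the others standard Gaussian. Let $O$ be an independent Haar orthogonal matrix. Then the laws of $YO^T$ for $e=0$ and $e=1$ are at total variation distance at most $C\Delta a^2/\sqrt N+Ce^{-cN}$.
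\end{lem}

\begin{proof}
For $h\in\R^N$, let
\[
q_\delta(h)=(1+\delta)^{-N/2}\exp\Big(\frac{\delta\|h\|^2}{2(1+\delta)}\Big).
\]
With respect to the standard Gaussian law, $Q_0-Q_1$ has density
\[
f(v,h)=(e^{av-a^2/2}-1)\sum_j(-1)^jw_jq_{\delta_j}(h).
\]
The distance in question is half the $L^1$ norm of $\E_uf(Xu)$, where $X$ is a standard Gaussian matrix and $u$ is uniform on the unit sphere of $\R^{1+3N}$. The inner product $t$ of two independent copies of $u$ has a symmetric density bounded by $C\sqrt N(1-t^2)^{(3N-2)/2}$. For standard Gaussian vectors $h,h'$ with coordinatewise correlation $t$, a Gaussian integral gives
\begin{equation}\label{kernel}
\cK_t(\delta,\delta'):=\E\,q_\delta(h)q_{\delta'}(h')=(1-\delta\delta't^2)^{-N/2}\qquad\text{if }\delta\delta't^2<1 .
\end{equation}

\emph{Truncation.} Define $\bar\delta$ by $1+\bar\delta=(1+\epsilon)(1+\delta)$. Let $\tilde q_\delta$ equal $q_\delta$ where $\|h\|^2\le(1+\bar\delta)N$, and zero elsewhere. Define $\tilde f$ and $\tilde\cK_t$ with $\tilde q$ in place of $q$. Comparing densities gives
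\[
0\le q_\delta-\tilde q_\delta\le\big((1+\epsilon)e^{-\epsilon}\big)^{N/2}q_{\bar\delta}.
\]
Hence $\|f-\tilde f\|_{L^1}\le Ce^{-cN}$. By \eqref{kernel}, there is also a constant $t_0>0$ such that $|\cK_t-\tilde\cK_t|\le Ce^{-cN}$ for $|t|\le t_0$ and $\delta,\delta'\in(-1,\rho)$.

\emph{A bound for all overlaps.} We claim that for $|t|<1$ and $\delta,\delta'\in(-1,\rho)$,
\begin{equation}\label{global}
\tilde\cK_t(\delta,\delta')\le(1-t^2)^{-(1+\epsilon)\rho^2N/2}=:\cK^*_t .
\end{equation}
The kernel is even in $t$. For $t\ge0$, the vectors $h,h'$ are independent and identically distributed given a common Gaussian component. By the Cauchy--Schwarz inequality it suffices to treat $\delta=\delta'$. If $\delta\le1$, then \eqref{global} follows from \eqref{kernel}. If $\delta>1$, let $\varsigma=\sqrt{1+(\delta^2-1)t^2}$ and $r=(1+\delta)/(1+\delta/\varsigma)\in[1,\varsigma]$. Then
\[
\frac{\tilde q_\delta}{q_{\delta/\varsigma}}\le r^{-N/2}e^{(1+\epsilon)N(r-1)/2}\le\varsigma^{-N/2}e^{(1+\epsilon)N(\varsigma-1)/2}.
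\]
Since $\cK_t(\delta/\varsigma,\delta/\varsigma)=\varsigma^N(1-t^2)^{-N/2}$, we get $\tilde\cK_t(\delta,\delta)\le(1-t^2)^{-N/2}e^{(1+\epsilon)N(\varsigma-1)}$. Now \eqref{global} follows from $\varsigma-1\le-\frac12(\delta^2-1)\log(1-t^2)$.

\emph{The second moment.} By the symmetry of $t$,
\[
\|\E_u\tilde f(Xu)\|_{L^2}^2=\E_t\Big[(\cosh(a^2t)-1)\sum_{j,j'}(-1)^{j+j'}w_jw_{j'}\tilde\cK_t(\delta_j,\delta_{j'})\Big].
\]
Because $(1+\epsilon)\rho^2<3$, the density of $t$ times $\cK_t^*$ is at most $C\sqrt Ne^{-cNt^2}$. As $a^2\le\sqrt N$, the region $|t|>t_0$ contributes at most $Ce^{-cN}$. For $|t|\le t_0$ we replace $\tilde\cK_t$ by $\cK_t$ at the same cost, and apply \eqref{dual} in each variable. The double sum is then at most $\Delta^2(1-\rho^2t^2)^{-N/2}$, which is at most $\Delta^2\cK_t^*$ if $t_0$ is small. This region therefore contributes at most
\[
C\Delta^2\sqrt N\int_\R(\cosh(a^2t)-1)e^{-cNt^2}\,dt+Ce^{-cN}\le C\Delta^2a^4/N+Ce^{-cN}.
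\]
Taking square roots completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

We use only \eqref{subg}, \eqref{trace}, the bound $\theta\le\tau$, and the fact that the dimension is at most $p$. After a rotation we may assume that $\Sigma$ is diagonal. Put
\[
P(\lambda)=\sum_{j=0}^Jc_j\lambda^j,\qquad h=\frac{1+\epsilon/2}2\sqrt{\frac{\kappa Dp}n},\qquad r_0=4h\sqrt n,\qquad\sigma=\frac1{\log^2n}.
\]
Then $h\to\infty$, $r_0^2\asymp p$ and
\begin{equation}\label{sizes}
Kh\le\Big(\frac12-\frac\epsilon4\Big)\log n,\qquad\gamma h^2\le\frac C{\log^2n},\qquad\frac{K^2\sigma^2}\gamma\le C .
\end{equation}

\emph{Step 1: the bias.} The polynomial $1-\omega P(\omega)$ is the Taylor polynomial of $g$ of degree $J+1$. On the circle $|\omega|=2(1+r_0^2)$ we have $\log|g|\le C(\sqrt n\log n+n/\log^2n)=o(J)$. Cauchy's estimate gives
\begin{equation}\label{taylor}
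|1-\omega P(\omega)-g(\omega)|\le1/n\qquad\text{for }|\omega|\le1+r_0^2 .
\end{equation}
This disc contains the spectrum of $\Sigma$, on which $|g|\le1/\cosh K$. Hence $\E\tilde\theta=\mu^TP(\Sigma)\mu$ is within $\tau/n$ of $\theta(1+u/\cosh K)$ for some $|u|\le1$. Since $|\theta(u-1)+\tau|\le\tau$, definition \eqref{estimator} gives
\begin{equation}\label{bias}
\E|\hat\theta-\theta|\le\frac\tau{1+\cosh K}+\frac\tau n+\|\tilde\theta-\E\tilde\theta\|_{L^2}.
\end{equation}

\emph{Step 2: the Hoeffding decomposition.} Let
\[
\Gamma=\begin{pmatrix}1&0\\\mu&\Sigma^{1/2}\end{pmatrix},\qquad\cM=\Gamma\Gamma^T,\qquad\Pi=\diag(0,I),\qquad B(\omega)=\diag\big(1,\Sigma(\Sigma-\omega I)^{-1}\big).
\]
Then $(1,x_i^T)^T=\Gamma z_i$, and $\cM$ is the second moment matrix of this vector. The quantity $\mu^TP(\Sigma)\mu$ is a polynomial $\Phi(\cM)$ of degree at most $2J+2\le n$, on the affine space of symmetric matrices with upper left entry one. We claim that
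\[
\tilde\theta=\Phi(\cM)+\sum_{k=1}^{2J+2}T_k,\qquad T_k=\frac1{k!\,(n)_k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\Phi^{(k)}(\cM)\big[\Gamma E_{i_1}\Gamma^T,\dots,\Gamma E_{i_k}\Gamma^T\big].
\]
Keep $\cM$ fixed and regard both sides as symmetric functions of $x_1,\dots,x_n$. Under any finitely supported law with second moment matrix $\cM'$, both have expectation $\Phi(\cM')$, the right side by Taylor's formula. Theorem \ref{halmos} proves the claim.

Let $e_0$ be the first basis vector. The vector $m=\Gamma^{-1}e_0$ has blocks $1$ and $-\Sigma^{-1/2}\mu$, so $\|m\|^2=1+\theta$. From $\cM-\omega\Pi=\Gamma B(\omega)^{-1}\Gamma^T$ we get
\[
e_0^T(\cM-\omega\Pi)^{-1}e_0=m^TB(\omega)m=1+\mu^T(\Sigma-\omega I)^{-1}\mu .
\]
For any contour around the spectrum of $\Sigma$, it follows that
\[
\Phi(\cM)=-\frac1{2\pi i}\oint P(\omega)\,e_0^T(\cM-\omega\Pi)^{-1}e_0\,d\omega .
\]
The same formula holds in a neighborhood of $\cM$. Differentiating it $k$ times gives
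\begin{equation}\label{contour}
T_k=\frac{(-1)^{k+1}}{2\pi i}\oint P(\omega)V_k(\omega)\,d\omega,
\end{equation}
where $V_k(\omega)$ is the statistic of Lemma \ref{lem:chain} with $B=B(\omega)$. The contour may depend on $k$.

\emph{Step 3: the contours.} For $h\le H\le h\sqrt n$, let $\mathcal C_H$ be the boundary of
\[
\{1+\zeta^2:\ |\im\zeta|<H+\sigma|\re\zeta|,\ |\zeta|<r_0\}.
\]
Write the eigenvalues of $\Sigma$ as $1+t_l^2$ with $t_l\ge0$. By \eqref{trace}, $\sum_lt_l^2\le Dp\le r_0^2/4$. So $\mathcal C_H$ surrounds the spectrum. For $1+\zeta^2\in\mathcal C_H$ and $0\le t\le r_0/2$, we have
\begin{equation}\label{dist}
|t^2-\zeta^2|\ge\max\{2Ht,\ H^2,\ \sigma t^2/2\}.
\end{equation}
On the circular part this follows from $|t^2-\zeta^2|\ge3r_0^2/4$. Elsewhere $|\im\zeta|=H+\sigma|\re\zeta|$. The first bound then follows from the identity
\[
|t^2-\zeta^2|^2=(t^2-|\zeta|^2)^2+4t^2(\im\zeta)^2 .
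\]
For the other two, note that both factors $|t\pm\zeta|$ are at least $\max\{H,\sigma t/2\}$, and one of them is at least $t$.

By \eqref{dist}, $(1+t^2)/|t^2-\zeta^2|\le H^{-2}+\min\{t/(2H),2/\sigma\}$. Therefore, on $\mathcal C_H$,
\begin{equation}\label{Bbound}
\|B(\omega)\|\le3\log^2n,\qquad\|B(\omega)\|_F\le1+\frac{\sqrt p}{H^2}+\frac{\sqrt{Dp}}{2H}=1+\frac{1+o(1)}{1+\epsilon/2}\cdot\frac hH\sqrt{\frac n\kappa}.
\end{equation}
Next let $a=|\re\zeta|$. On $\mathcal C_H$ we have $(\im\zeta)^2\le2H^2+a^2/2$. By \eqref{sizes},
\[
\log|g(\omega)|\le KH+2\gamma H^2+K\sigma a-\gamma a^2/2\le KH+2\gamma H^2+C .
\]
Moreover $|P(\omega)|\le(2+|g(\omega)|)/|\omega|$ by \eqref{taylor}. Since $2\le H\le|\zeta|\le4H\sqrt n$, we have $\oint|d\omega|/|\omega|\le C\int|d\zeta|/|\zeta|\le C\log n$. Thus \eqref{contour} yields
\begin{equation}\label{Tk}
\|T_k\|_{L^2}\le C(\log n)\,e^{KH+2\gamma H^2}\max_{\omega\in\mathcal C_H}\|V_k(\omega)\|_{L^2}.
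\end{equation}

\emph{Step 4: summation.} For $k\le\log^3n$, take $H=h$. By \eqref{Bbound}, Lemma \ref{lem:chain}(ii) applies. Then \eqref{sizes} and \eqref{Tk} give $\|T_k\|_{L^2}\le(1+\tau)n^{-\epsilon/4}(\log n)^C$.

For $\log^3n<k\le2J+2$, take $H=C_1h\sqrt k$ with $C_1$ a large constant. This is admissible because $k=o(n)$. By \eqref{Bbound}, $\|B(\omega)\|_F^2\le2+2n/(C_1^2k)$, and so
\[
\frac{k!\,(C_0\|B(\omega)\|_F^2)^k}{(n)_k}\le\Big(\frac{2C_0k\|B(\omega)\|_F^2}n\Big)^k\le e^{-4k}.
\]
Also $KH+2\gamma H^2\le C(\sqrt k\log n+k/\log^2n)=o(k)$. Lemma \ref{lem:chain}(i) and \eqref{Tk} give $\|T_k\|_{L^2}\le(1+\tau)e^{-k}$. Summing over $k$ and inserting the result in \eqref{bias} proves the theorem.\qed

\medskip\noindent\emph{Proof of the claim in Remark 2.} Suppose that $\lambda_{\max}(\Sigma)\le\bar c$. Increasing $p$ if necessary, assume $p/n\to\infty$. Use $\tilde\theta$ with the polynomial $P(\lambda)=(1-(1-\lambda/\bar c)^{J+1})/\lambda$, where $J+1=\lfloor\log n/(4\log(p/n))\rfloor\to\infty$. The bias is at most $\tau(1-1/\bar c)^{J+1}\to0$. In \eqref{contour}, take the circle $|\omega|=C\sqrt{p/n}$ with $C$ large. On it, Lemma \ref{lem:chain}(ii) applies to every $k\le2J+2$, and $\oint|P(\omega)|\,|d\omega|\le(p/n)^{J+1}\le n^{1/4}$. The standard deviation is thus at most $(1+\tau)n^{-1/4}(\log n)^C$.\qed

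\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

The risk is nondecreasing in $s$, and $\Lambda_s\to0$ for $s\ge\lfloor n\log^3n\rfloor$. We may therefore assume $s\le n\log^3n$. In this proof $\epsilon\in(0,1/10)$ is the parameter of Lemmas \ref{lem:comb} and \ref{lem:one}, and we choose it at the end. Put
\[
N=\lceil n/\kappa+n^{2/3}\rceil,\quad R=\lfloor n/\log n\rfloor,\quad d=R+3N,\quad L=(1-\epsilon)\frac{Ds}d,\quad a=\log n .
\]
Then $d\le s$, $L\to\infty$ and $L\le C\log^3n$.

\emph{Step 1: the priors.} By Theorem \ref{horn}, there is a $p\times d$ matrix $U$ with orthonormal columns, whose first $s$ rows have squared norm $d/s$ and whose other rows vanish. Under prior $e\in\{0,1\}$, draw independent pairs $(l_i,v_i)$, $1\le i\le d$, as follows.
\begin{itemize}
\item For $i\le R$, draw $j$ with probability $w_j$ from Lemma \ref{lem:comb}, and set $l_i=\lambda_j$. Let $v_i$ be $N(a,1)$ if $j\equiv e\pmod2$, and $N(0,1)$ otherwise.
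\item For $i>R$, set $l_i=L$, and let $v_i$ be $N(0,1)$.
\end{itemize}
Let $O$ be an independent Haar orthogonal $d\times d$ matrix. For a deterministic $\alpha>0$ to be chosen, set
\begin{equation}\label{prior}
\Sigma=I+UO\diag(l_1-1,\dots,l_d-1)O^TU^T,\qquad\mu=\alpha\,UOv .
\end{equation}
The law of $\Sigma$ is the same under both priors. They differ only in the eigenvectors on which $\mu$ is large. Finally, let $y$ be $N(0,\kappa I)$ with probability $1/\kappa$, and zero otherwise. This vector is isotropic and satisfies \eqref{subg}. It is Gaussian if $\kappa=1$.

We have $\Sigma\succeq I$, and $\Sigma^{-1}\mu$ lies in the range of $U$, so it is $s$-sparse. Since $l_i\le3L$, for $k\le s$ we have
\[
\Sigma_{kk}\le1+(1-\epsilon)D\,(1+2b_k),
\]
where $b_k$ is the fraction of the squared norm of $O^TU^Te_k$ carried by its first $R$ coordinates. The variable $b_k$ has the law $\mathrm{Beta}(R/2,3N/2)$, and $R=o(N)$. Chi-squared tail bounds give $\mathbb P(b_k>\epsilon/2)\le e^{-cn}$. For $k>s$ we have $\Sigma_{kk}=1$. Thus $\max_k\Sigma_{kk}\le1+D$ with probability $1-o(1)$.

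\emph{Step 2: separation.} We have $\theta=\alpha^2\Theta$, where $\Theta=\sum_iv_i^2/l_i$. Under prior $e$, the mean of $\Theta$ is
\[
\Theta_e=\frac{3N}L+RS_++\frac{Ra^2}2\big(S_++(-1)^eS_-\big).
\]
Since $S_+\ge1/(3L)$ and $Ra^2\gg N$, the first two terms are $o(Ra^2S_+)$. Lemma \ref{lem:comb}(ii) gives
\begin{equation}\label{sep}
\frac{\Theta_0-\Theta_1}{\Theta_0}=(1+o(1))\frac{2S_-}{S_++S_-}\ge\frac{2-o(1)}{1+\cosh\ell_n}=n^{-o(1)} .
\end{equation}
Under both priors $\mathrm{var}(\Theta)\le C(N+Ra^4)\le Cn\log^3n$, while $\Theta_0\ge cn/\log^2n$. By Chebyshev's inequality, $|\Theta-\Theta_e|\le n^{-1/3}\Theta_0$ with probability $1-o(1)$.

Choose $\alpha^2=\tau/((1+n^{-1/3})\Theta_0)$. Condition each prior on the last event and on $\max_k\Sigma_{kk}\le1+D$. The conditioned priors are supported on $\cP(s,\tau)$, and each is within $o(1)$ of the original prior in total variation. By \eqref{sep}, there are numbers $\theta_0,\theta_1$ such that $\theta\ge\theta_0$ under the first, $\theta\le\theta_1$ under the second, and
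\begin{equation}\label{gap}
\theta_0-\theta_1\ge\frac{(2-o(1))\,\tau}{1+\cosh\ell_n}.
\end{equation}

\emph{Step 3: indistinguishability.} We show that the laws of $(\mu,x_1,\dots,x_n)$ under the two priors are at total variation distance $o(1)$. It suffices to treat the unconditioned priors. With probability $1-o(1)$, at most $N$ of the $y_i$ are nonzero. Up to an event of probability $o(1)$, the data can therefore be generated from $\mu$ and $N$ independent $N(0,\Sigma)$ vectors. The components of these vectors orthogonal to the range of $U$ are independent standard Gaussian noise, and we discard them.

Form a matrix whose first row is $\mu^TU/\alpha$, and whose other rows are the $N$ vectors multiplied by $U/\sqrt L$. It has the law of $YO^T$, where $Y$ is a $(1+N)\times d$ matrix with independent columns. The first $R$ columns have law $Q_e$, and the other $3N$ are standard Gaussian.

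Change the laws of the first $R$ columns from $Q_0$ to $Q_1$, one column at a time. By invariance of Haar measure, the law of $YO^T$ is unaffected if we first apply an independent Haar rotation to the block formed by the current column and the $3N$ Gaussian columns. The remaining columns are independent of this block, and their law does not change in this step. Each step therefore costs at most the distance in Lemma \ref{lem:one}. The total is at most
\[
CR\big(\Delta a^2/\sqrt N+e^{-cN}\big)\le Cn^{-\epsilon}\log^2n\to0 .
\]

\emph{Step 4: conclusion.} Let $\E_0$ and $\E_1$ denote expectations under the conditioned priors. For every estimator $\hat\theta$, which may also use $\mu$,
\[
2\sup_{\cP(s,\tau)}\E|\hat\theta-\theta|\ge\E_0(\theta_0-\hat\theta)_++\E_1(\hat\theta-\theta_1)_+\ge(1-o(1))(\theta_0-\theta_1).
\]
By \eqref{gap}, $\cR(s,\tau)\ge(1-o(1))\tau/(1+\cosh\ell_n)$, and none of the error terms depends on $\tau$. Since $L\sim(1-\epsilon)\kappa Ds/(3n)$,
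\[
\frac{\ell_n}{\Lambda_s}\to\frac{2+4\epsilon}{\pi-4\epsilon}\sqrt{\frac3{(1-\epsilon)(\rho-1/\rho)}} .
\]
As $\epsilon\to0$, the right side tends to $\frac2\pi\sqrt{3\sqrt3/2}=\beta$. Taking $\epsilon$ small proves the theorem.\qed

\subsection{Proof of Corollary \ref{cor} and Proposition \ref{prop:test}}\label{sec:pfcor}

\begin{proof}[Proof of Corollary \ref{cor}]
If $p/n\to\infty$, then $\Lambda_p=o(\log n)$. For $\tau\gtrsim1$, the second term in Theorem \ref{thm:upper} is then negligible compared with the first. Since $\epsilon$ is arbitrary, the two theorems give (b) and the interval in (c). To bound its length, let $\phi(\ell)=1/(1+\cosh\ell)$ and $u=\ell/2$. Then
\[
|\ell\phi'(\ell)|=\frac{u\sinh u}{\cosh^3u}\le\frac{\sinh^2u}{\cosh^3u}\le\frac2{3\sqrt3},
\]
so $\phi(\ell)-\phi(\beta\ell)\le\frac2{3\sqrt3}\log\beta<0.01$.

Part (d) follows from Theorem \ref{thm:lower}, because the constant estimator $\tau/2$ has risk at most $\tau/2$. Applying (d) along a subsequence gives the necessity in (a). For sufficiency, apply Theorem \ref{thm:upper} with $\max\{p,\lceil n\log n\rceil\}$ as the upper bound for the dimension.
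\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:test}]
\emph{Upper bound.} Let $k=\lfloor n/4\rfloor$ and $\hat\Sigma=\frac1{2k}\sum_{i\le k}(x_{2i}-x_{2i-1})(x_{2i}-x_{2i-1})^T$. Let $\bar x$ and $\bar x'$ be the means of two further disjoint groups of $k$ observations. Put $\lambda=C_1p/n$ with $C_1$ large, $\Sigma_\lambda=\Sigma+\lambda I$ and $A=(\hat\Sigma+\lambda I)^{-1}$. We have $\tr(\Sigma\Sigma_\lambda^{-1})\le(1+D)n/C_1$. Apply Theorem \ref{deviation} to the ellipsoid $\{\Sigma^{1/2}v:v^T\Sigma_\lambda v\le1\}$. Its radius is at most one, and its Gaussian width is at most $\sqrt{(1+D)n/C_1}$. With probability $1-o(1)$ we obtain
\[
\tfrac12\Sigma_\lambda\preceq A^{-1}\preceq2\Sigma_\lambda .
\]
On this event $G=\Sigma^{1/2}A\Sigma^{1/2}$ satisfies $\|G\|\le2$ and $\|G\|_F^2\le2\tr G\le Cn$. Given $A$, the statistic $\bar x^TA\bar x'$ has mean $\mu^TA\mu$ and variance
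\[
\frac2k\,\mu^TA\Sigma A\mu+\frac{\|G\|_F^2}{k^2}\le\frac{C(1+\mu^TA\mu)}n .
\]
Since $\Sigma_\lambda\preceq(1+\lambda)\Sigma$, we have $\mu^TA\mu\ge\theta/(2+2\lambda)$. Let $u_n=r_nn^{3/2}/p\to\infty$. Under the alternative, $\mu^TA\mu\ge cu_n/\sqrt n$. By Chebyshev's inequality, the test that rejects when $\bar x^TA\bar x'>\sqrt{u_n/n}$ has vanishing error probabilities.

\emph{Lower bound.} We use Gaussian data. Let $N=n-1$, $d=1+3N$ and $L=Dp/d$. Define $\Sigma$ by \eqref{prior} with $s=p$, $l_1=1$ and $l_i=L$ for $i>1$. Then $\Sigma\succeq I$ and $\max_k\Sigma_{kk}\le1+D$. Since $r_n\ll p/n^{3/2}$, we can choose $a\to\infty$ with $nr_n/L\ll a^2\ll\sqrt n$. Under the null, let $\mu=0$. Under the alternative, let $\mu=\sqrt{L/n}\,v_0\,UOe_1$, where $v_0$ is $N(a,1-1/L)$. Then $\theta=Lv_0^2/n\ge r_n$ with probability $1-o(1)$.

The sample is equivalent to $n^{-1/2}\sum_ix_i$ together with $N$ independent $N(0,\Sigma)$ vectors. Projecting by $U^T$ and dividing by $\sqrt L$ gives a matrix $YO^T$, in which all columns of $Y$ except the first are standard Gaussian. The first column has independent $N(0,1/L)$ entries, except that under the alternative its top entry is $N(a,1)$. Put $\delta=1/L-1$. With $t$ as in the proof of Lemma \ref{lem:one}, the squared $L^2$ distance between the two densities is
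\[
\E_t\Big[\big(e^{a^2t}-2e^{\delta a^2t^2/2}+(1-\delta^2t^2)^{-1/2}\big)(1-\delta^2t^2)^{-N/2}\Big].
\]
Substitute $t=u/\sqrt N$. The first factor tends to zero for each $u$. Since $|\delta|\le1$, the integrand times the density is bounded by $Ce^{|u|-u^2/2}$. By dominated convergence, the total variation distance tends to zero.
\end{proof}

\subsection{Reference material}\label{sec:ref}

\begin{thmx}[\citealp{ha46}]\label{halmos}
Let $F$ be a symmetric function on $(\R^p)^n$. If $F(x_1,\dots,x_n)$ has mean zero whenever the $x_i$ are independent with a common finitely supported law, then $F\equiv0$.
\end{thmx}

\begin{thmx}[a case of the Schur--Horn theorem; \citealp{ho54}]\label{horn}
For integers $1\le d\le s$, there is an orthogonal projection of rank $d$ in $\R^s$ whose diagonal entries all equal $d/s$.
\end{thmx}

\begin{thmx}[matrix deviation inequality; \citealp{ve18}, Section 9.1]\label{deviation}
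Let $Z$ be a $k\times p$ matrix with independent isotropic rows of sub-Gaussian norm at most $K_0$. Let $T\subset\R^p$ be bounded and symmetric, with Gaussian width $w(T)=\E\sup_{v\in T}v^T\xi$ for a standard Gaussian vector $\xi$. There is an absolute constant $C$ such that, for every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in T}\big|\|Zv\|-\sqrt k\,\|v\|\big|\le CK_0^2\Big(w(T)+u\sup_{v\in T}\|v\|\Big).
\]
\end{thmx}

\end{document}
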